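# Squaring the Context Window: A Regret Theory for Decision Pre-training on Self-generated Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer becomes a sequential decision algorithm when it is pre-trained to predict the optimal action from the history, as in the OMGPT framework of Wang, Chen, Talluri and Li (2025). Existing regret guarantees for this approach assume that the model reads the whole history and approximates the Bayes-optimal predictor. We remove both assumptions for models trained with the cross-entropy loss on their own trajectories.

Consider $K$ actions, $n$ contexts, horizon $T$ and a context window of $W$ periods. We first prove that the regret of any model, in any environment, is at most twice its excess prediction loss over one fixed attention head, plus $O(W\log K+nKT/W)$. This gives a nearly minimax guarantee for pre-training with no realizability or coverage condition. We then determine the effect of the window, a question left open by Wang et al. For fixed $K$ and $n$, the ideal self-trained model has worst-case Bayesian regret $\Theta(\sqrt T+T/W)$, whereas the usual posterior applied to a sliding window incurs $\Omega(T/\sqrt W)$. Training on long self-generated trajectories thus squares the effective window. A window of order $\sqrt T$ is necessary and sufficient for the ideal model to attain the optimal rate.

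## 1 Introduction

We consider a decision maker who acts for $T$ periods in an unknown environment and learns about it from the outcomes of her actions. Pricing under unknown demand and ordering under censored sales are standard examples. Wang et al. (2025) approach such problems by supervised learning. Their model, OMGPT, is a transformer pre-trained on simulated environments to predict the optimal action. In the later phase of pre-training it generates most of its own training trajectories. To handle long horizons, it reads only a *context window* of the $W$ most recent periods.

The training objective never mentions exploration, so the main theoretical question is why it should lead to low regret. The usual answer is Bayesian: under the cross-entropy loss, a perfect predictor performs posterior sampling. This answer has two gaps: (i) it says nothing about a model that is too small, or too imperfectly optimized, to approximate the posterior, and (ii) it requires the whole history. Wang et al. (2025, Section 4.5.1) leave the analysis of the window and the choice of its size open.

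We close both gaps for finite action sets, and in both cases the explanation lies in the self-generated data. Our contributions are the following.

- **A regret bound for every model.** A model with large regret is a worse predictor, on its own trajectories, than a single attention head that copies its recently rewarded actions (Theorem 4.1). Any training procedure that matches the loss of this head therefore has nearly minimax regret (Theorem 4.2). The result allows the label-dependent demonstrations that OMGPT uses in practice.
- **The exact cost of a finite window.** For fixed $K$ and $n$, the ideal self-trained model has worst-case Bayesian regret $\Theta(\sqrt T+T/W)$ (Theorem 5.2 and Corollary 5.3). Its past actions serve as a memory of the data that have left the window. The lower bound shows that this memory fails at every horizon once reward gaps are below a constant times $1/W$.
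- **A separation between two training schemes.** Pre-training on trajectories as short as the window and then sliding the window costs $\Omega(T/\sqrt W)$. That scheme needs a window of order $T$ to attain the optimal rate, compared with $\sqrt T$ for self-training on long trajectories.

Section 2 reviews related work and Section 3 describes the model. Section 4 gives the guarantee for general pre-trained models, Section 5 analyzes the window, and Section 6 concludes. All proofs are in the appendices.

## 2 Literature Review

### 2.1 Supervised Pre-training for Decision Making

Lee et al. (2023) show that an exactly fitted predictor of the optimal action implements posterior sampling. It then inherits bounds such as the $O(\sqrt{KT\log K})$ bound of Russo and Van Roy (2016). Lin et al. (2024) give finite-sample guarantees under approximate realizability and a bound on a ratio of trajectory distributions. Wang et al. (2025) bound the regret of a model that stays close to the Bayes-optimal rule and whose actions are assumed to be sufficiently informative. Chen et al. (2026) examine empirically whether trained models are posterior samplers.

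The three theoretical analyses concern models that read the whole history. Our first theorem does not involve the posterior and applies to a window of any length.

### 2.2 Training on Self-generated Data

Labeling the learner's own trajectories and applying a no-regret method is the DAgger reduction of Ross et al. (2011), which we use in Theorem 4.2. The DAgger bound involves the best imitation loss in the model class. Here the labels depend on the hidden environment, and that loss can be linear in $T$ for every model.

Ortega et al. (2021) explain how training on an informed demonstrator leads a model to mistake its own actions for evidence. Swamy et al. (2022) and Douglas et al. (2024) study on-policy training as a remedy. Our notion of a stable model is that of Perdomo et al. (2020).

### 2.3 Finite Memory and Learning from Predecessors

Robbins (1956) introduced bandits with a finite window. Cover (1968) showed that a hand-designed, time-dependent rule with a window of two periods attains the optimal long-run reward for two coins. Our question is which rule supervised training produces. Drakopoulos et al. (2013) show that strategic agents who see finitely many predecessors can fail to learn, and Trovò et al. (2020) study posterior sampling on a sliding window.

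We borrow three ideas. Comparing a Bayesian agent with one who copies her predecessors is the improvement principle of social learning (Banerjee and Fudenberg, 2004; Acemoglu et al., 2011). Reward-weighted imitation appears in Roth and Erev (1995) and Dayan and Hinton (1997). Controlling a weakly dependent system through an algebra of Fourier coefficients is a classical method in statistical mechanics (Israel, 1976). We prove all the estimates that we need.

## 3 Problem Setup

### 3.1 Sequential Decision Making

**Environment dynamics.** An environment $\gamma$ is drawn from a prior $\mathcal P$. In each period $t=1,\dots,T$, a context $X_t\in\mathcal X$ is drawn independently from $\mathbb P_\gamma$. The decision maker chooses $a_t\in\mathcal A$ and observes $O_t\sim\mathbb P_\gamma(\cdot\mid X_t,a_t)$, which includes a reward $R_t\in[0,1]$ with mean $r(X_t,a_t)$. We call $(X_t,a_t,O_t)$ the *record* of period $t$. The history $H_t$ consists of the first $t-1$ records and $X_t$.

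We assume that $|\mathcal A|=K\ge2$ and, except in Section 4.4, that $|\mathcal X|=n$. The prior and the rest of the observation are unrestricted. Each environment specifies an optimal action $a^*(x)\in\arg\max_a r(x,a)$. We write $r^*(x)=r(x,a^*(x))$ and call $a_t^*=a^*(X_t)$ the *label*.

**Performance metric.** A *model* $f$ maps each history to a distribution $f(\cdot\mid H_t)$ on $\mathcal A$. It is deployed by sampling $a_t$ from this distribution, and its regret is

$$\mathrm{Regret}(f;\gamma)=\mathbb E_{f,\gamma}\sum_{t=1}^T\big(r^*(X_t)-r(X_t,a_t)\big).$$

When we omit the argument $\gamma$ from a quantity, we mean its average over the prior. Logarithms are natural.

### 3.2 Pre-training

The cross-entropy loss of a model $h$ on the trajectories generated by $f$ is

$$L_f(h;\gamma)=\mathbb E_{f,\gamma}\sum_{t=1}^T-\log h(a_t^*\mid H_t).$$

Algorithm 2 of Wang et al. (2025) draws a fraction $\kappa\in[0,1)$ of its trajectories from a demonstrator $\tilde f$ and the rest from the current model $f$. The next model is trained on the objective

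$$J_f(h)=\kappa L_{\tilde f}(h)+(1-\kappa)L_f(h).$$

We allow $\tilde f$ to depend on $\gamma$. The demonstrator in their experiments does so: whatever the history,

$$\tilde f(a_t^*\mid H_t)\ge 1-2/\sqrt t. \tag{1}$$

A model $f$ in a class $\mathcal F$ is *stable* if it minimizes $J_f$ over $\mathcal F$, so that retraining on its own data cannot improve it.

Let $H_t^W$ consist of $X_t$ and the last $\min\{W,t-1\}$ records. A model *has window $W$* if its output depends only on $t$ and $H_t^W$.

## 4 A Regret Bound for Any Pre-trained Model

### 4.1 A Reference Attention Head

Fix an integer $w\ge1$, and set

$$k_i=\frac{2i}{w(w+1)}\quad(i=1,\dots,w),\qquad \varepsilon=\frac{16}{w+1}.$$

The weights $k_i$ sum to one. For $t>w$, let $t_i=t-w-1+i$, so that $t_1,\dots,t_w$ are the last $w$ periods. Define

$$g_w(a\mid H_t)\ \propto\ \varepsilon+\sum_{i=1}^w k_i\,(1+R_{t_i})\,\mathbf 1\{X_{t_i}=X_t,\ a_{t_i}=a\}. \tag{2}$$

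For $t\le w$, let $g_w$ be uniform.

Formula (2) is one softmax attention operation over the records with the current context. The score of a record is $\log k_i+\log(1+R_{t_i})$, and its value is the indicator vector of its action. One constant token has score $\log(K\varepsilon)$ and a uniform value. The head uses neither the prior nor the probabilities with which past actions were chosen.

### 4.2 Surrogate Property of the Excess Loss

Write

$$\rho_w=w\log K+\frac{16\,nKT}{w+1}.$$

**Theorem 4.1.** *For every model $f$, every environment $\gamma$ and every $w\ge1$,*

$$\mathrm{Regret}(f;\gamma)\ \le\ 2\big[L_f(f;\gamma)-L_f(g_w;\gamma)\big]+2\rho_w .$$

Proposition 5.3 of Wang et al. (2025) bounds regret by the loss $L_f(f;\gamma)$ itself. That loss is large whenever the optimal action is hard to identify: Appendix B.2 gives a prior under which $L_f(f)\ge T/4$ for every $f$. Theorem 4.1 replaces it by an excess loss, which training can bring to zero or below.

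The intuition is as follows. If a model has been playing with probabilities $p$, the head outputs approximately

$$p(a)\,\frac{1+r(a)}{1+\sum_b p(b)r(b)}.$$

This raises the log-probability of the optimal action by at least half of the current regret. Reconstructing $p$ from $w$ sampled actions costs only $O(K/w)$ in loss. The main technical point is that this cost does not grow when $p$ changes arbitrarily in response to those same samples. Lemma A.1 proves this using the linear weights $k_i$.

### 4.3 Guarantees for Pre-training

**Theorem 4.2.** *Let $f_1,\dots,f_M$ be possibly random models produced by any training procedure, and let*

$$\xi=\frac1M\sum_{m=1}^M\mathbb E\big[J_{f_m}(f_m)-J_{f_m}(g_w)\big].$$

*For every prior,*

$$\frac1M\sum_{m=1}^M\mathbb E\,\mathrm{Regret}(f_m)\le 2\rho_w+\frac{2\big(\xi+\kappa L_{\tilde f}(g_w)\big)}{1-\kappa}.$$

*If the demonstrator satisfies (1), then*

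$$L_{\tilde f}(g_w)\le \rho_w+8\sqrt T+15\log(K+w)=O(\rho_w).$$

*The quantity $\xi$ is bounded in the following two cases.*

*(a) If $M=1$ and $f_1$ is stable in any class containing $g_w$, then $\xi\le0$.*

*(b) Let $f_m=(1-\lambda_m)\mathtt{TF}_{\theta_m}+\lambda_mg_w$, where $\mathtt{TF}_\theta$ is any network and $\lambda_1=1/2$. At iteration $m$, draw one fresh trajectory from the training mixture of $f_m$. Let $u_m$ and $v_m$ be the geometric means of the probabilities that $\mathtt{TF}_{\theta_m}$ and $g_w$ assign to its $T$ labels. Update $\theta_m$ by any rule, and set*

$$\lambda_{m+1}=\frac{\lambda_mv_m}{(1-\lambda_m)u_m+\lambda_mv_m}.$$

*Then $\xi\le T\log 2/M$.*

Take $w$ of order $\sqrt{nKT/\log K}$, a fixed $\kappa<1$ and a demonstrator satisfying (1). Part (a) then gives regret $O(\sqrt{nKT\log K})$, which for $n=1$ is within a factor of order $\sqrt{\log K}$ of the minimax lower bound (Auer et al., 2002). The class need not contain any approximation of the posterior. The stable model also need not resemble the head, since it may use the prior and the side observations to predict better.

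Part (b) gives the same rate for a uniformly chosen iterate after $M\ge\sqrt T$ trajectories. It assumes nothing about the size of the network or the convergence of its optimizer.

Self-generated data cannot be dropped. Suppose that $\kappa=1$, there is no context, and the demonstrator always plays the optimal action. A model that repeats its first action then minimizes the loss, and it has linear regret when deployed. This is the failure described by Ortega et al. (2021).

### 4.4 Discussions and Extensions

Theorem 4.1 extends to continuous contexts and to environments that change abruptly. Partition an arbitrary context space into $n$ measurable cells, and let $c(x)$ be the cell of $x$. In (2), replace the condition $X_{t_i}=X_t$ by $c(X_{t_i})=c(X_t)$. For $X\sim\mathbb P_\gamma$, define

$$e(\gamma)=\mathrm{Ent}\big(a^*(X)\mid c(X)\big)+\mathbb E\Big[r^*(X)-\inf_{x\in c(X)}r^*(x)\Big],$$

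where $\mathrm{Ent}$ is conditional Shannon entropy. This error is zero when the cells are single points.

**Proposition 4.3.** *Suppose the environment equals $\gamma_1,\dots,\gamma_S$ on $S$ consecutive time intervals, with labels and regret defined by the current environment. Then Theorem 4.1 holds with the additional term*

$$2T\max_j e(\gamma_j)+2(S-1)\,w\log(K+w).$$

**Example: dynamic pricing.** Let prices and realized revenues lie in $[0,1]$, with no context. Assume only that every expected revenue curve satisfies $|r''|\le\beta$. A uniform grid of $K$ prices, including both endpoints, loses at most $\beta/(8(K-1)^2)$ per period. Use the best grid price as the label, with $K\asymp T^{1/5}$ and $w\asymp T^{3/5}$. For fixed $\beta$ and $\kappa$, and under (1), Theorem 4.2(a) gives regret $O(T^{3/5}\log T)$ for every prior. The exponent $3/5$ is the minimax exponent for this degree of smoothness (Wang, Chen and Simchi-Levi, 2021).

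## 5 Understanding the Context Window

We now give the model unlimited capacity and data, so that the window is its only restriction.

### 5.1 Two Ideal Models

The first model is trained on trajectories of length $W+1$ whose actions depend only on the history. At test time it is applied to the last $W$ records, as in the horizon experiment of Wang et al. (2025). It uses Bayes' formula as if the window were the whole history:

$$\mathtt{Alg}^*_W(a\mid H_t)\propto\int \mathbf 1\{a^*_\gamma(X_t)=a\}\,\mathbb P_\gamma(X_t)\prod_{s=\max\{1,t-W\}}^{t-1}\mathbb P_\gamma(X_s)\,\mathbb P_\gamma(O_s\mid X_s,a_s)\,\mathrm d\mathcal P(\gamma).$$

The second model is trained on windows cut from its own long trajectories. Define it recursively in $t$ by

$$\mathtt{Self}_W(a\mid H_t)=\mathbb P\big(a_t^*=a\mid H_t^W\big), \tag{3}$$

where $\gamma\sim\mathcal P$ and the actions before period $t$ are generated by $\mathtt{Self}_W$. This definition does not depend on $T$.

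**Proposition 5.1.** *Let $\kappa=0$, and let $\mathcal F$ contain all models with window $W$. Then $\mathtt{Self}_W$ is stable, and every stable model generates the same law of trajectories. From any initial model, exact retraining reaches this law within $T$ rounds.*

With the full history, the probabilities of past actions cancel from Bayes' formula, and the two models coincide. With a window they do not cancel. The actions inside the window were chosen using records that are now outside it, so they carry information about $\gamma$. The model $\mathtt{Self}_W$ uses this information.

### 5.2 Regret Analysis

The lower bounds use one family of priors. For $\eta>0$, the prior $\mathcal P_\eta$ has no context, two actions $\pm1$, and $\gamma$ uniform on $\{\pm1\}$. The observation is a Bernoulli reward with mean

$$r(a)=\frac{1+\gamma a\tanh\eta}{2}.$$

The optimal action is $\gamma$, and the reward gap is $\tanh\eta$.

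**Theorem 5.2.** *The following hold for all $T,W\ge1$.*

*(a) For every prior,*

$$\mathrm{Regret}(\mathtt{Self}_W)\le 16\sqrt{nKT\log K}+\frac{32\,nKT}{W}.$$

*(b) Under $\mathcal P_\eta$ with $\eta=1/(32W)$, the model $\mathtt{Self}_W$ gives each action probability at least $7/16$, in every period and after every history. Consequently, for both values of $\gamma$,*

$$\mathrm{Regret}(\mathtt{Self}_W;\gamma)\ge\frac{T}{75\,W}.$$

*(c) Under $\mathcal P_\eta$ with $\eta=1/(2\sqrt W)$,*

$$\mathrm{Regret}(\mathtt{Alg}^*_W)\ge\frac{T}{9\sqrt W}.$$

**Corollary 5.3.** *For fixed $K$ and $n$, uniformly in $T$ and $W$,*

$$\sup_{\mathcal P}\ \mathrm{Regret}(\mathtt{Self}_W)=\Theta\Big(\sqrt T+\frac TW\Big).$$

*In particular, this regret is $O(\sqrt T)$ if and only if $W=\Omega(\sqrt T)$. For an independent random horizon $\tau\ge1$ with finite mean, the worst-case expected regret is $O(\mathbb E\sqrt\tau)$ if and only if $W=\Omega(\mathbb E\tau/\mathbb E\sqrt\tau)$.*

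The $W$ rewards in a window can resolve only gaps of order $1/\sqrt W$. Part (a) shows that the self-trained model resolves gaps of order $1/W$. By part (c), the sliding posterior needs a window of order at least $W^2$ to do as well.

A heuristic calculation explains the threshold. The last $W$ actions are samples from earlier beliefs, so their frequencies store a belief with squared error about $1/W$. This much information is lost each time the window turns over. In the same time, rewards with gap $\Delta$ supply information of order $W\Delta^2$. The two effects balance at $\Delta\asymp1/W$, which is also the balance between selection and drift in a population of size $W$ (Kimura, 1962).

Part (b) needs more than this calculation. The recursion (3) is nonlinear and runs for arbitrarily long, so rare action patterns could in principle develop into a reliable code for $\gamma$. We exclude this by showing that every variable in the window has influence $O(\eta)$ on the posterior log-odds, uniformly over time and over histories.

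## 6 Conclusion

We have identified two effects of self-generated data in decision pre-training. It makes excess prediction loss over a simple head a valid surrogate for regret, and it lets a model use its own actions as memory. The first effect gives nearly minimax regret without approximating the posterior. The second reduces the required window from order $T$ to order $\sqrt T$.

Our results concern sampled actions and the cross-entropy loss. Under the squared loss, even the ideal model can have linear regret (Wang et al., 2025, Proposition 5.4). The window lower bound concerns the trained predictor and does not apply to all hand-designed rules. We have not determined the optimal dependence of the window term on $n$ and $K$ for $\mathtt{Self}_W$, and we have not treated contexts that depend on past actions.

## Appendix A. Proofs for Section 4

### A.1 An Inequality for Adaptive Samples

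**Lemma A.1.** *Let $U_1,\dots,U_w\in[0,2]$ be adapted to a filtration $(\mathcal G_i)_{i=0}^w$, and let $m_i=\mathbb E[U_i\mid\mathcal G_{i-1}]$. Then*

$$\mathbb E\log\Big(\varepsilon+\sum_{i=1}^wk_iU_i\Big)\ge\sum_{i=1}^wk_i\,\mathbb E\log m_i .$$

*Proof.* We may assume that the right side is not $-\infty$. Define

$$N_i=\frac{i(i+1)}2,\qquad S_i=\sum_{j=1}^i(jU_j+8),\qquad V_i=N_i\log\frac{S_i}{N_i},\qquad V_0=0.$$

Since $S_w/N_w=\varepsilon+\sum_ik_iU_i$ and $k_i=i/N_w$, it suffices to prove

$$\mathbb E[V_i\mid\mathcal G_{i-1}]\ge V_{i-1}+i\log m_i. \tag{4}$$

For $i=1$, this holds because $V_1\ge\log8$ and $m_1\le2$.

For $i\ge2$, let $S'=S_{i-1}+8$, which is $\mathcal G_{i-1}$-measurable. The inequalities $\log(1+y)\ge y/(1+y)$ and $U_i\le2$ give

$$\log S_i\ge\log S'+\frac{iU_i}{S'+2i}.$$

Therefore

$$\mathbb E[V_i\mid\mathcal G_{i-1}]\ge N_i\log\frac{S'}{N_i}+i\cdot\frac{N_im_i}{S'+2i}.$$

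Apply $y\ge1+\log y$ to the last fraction. Using $N_i-i=N_{i-1}$ and $\log(1+2i/S')\le 2i/S'$, we obtain

$$\mathbb E[V_i\mid\mathcal G_{i-1}]\ge N_{i-1}\log\frac{S'}{N_i}+i+i\log m_i-\frac{2i^2}{S'}.$$

The first term satisfies

$$N_{i-1}\log\frac{S'}{N_i}=V_{i-1}+N_{i-1}\log\frac{S'}{S_{i-1}}-N_{i-1}\log\frac{N_i}{N_{i-1}}\ge V_{i-1}+\frac{8N_{i-1}}{S'}-i.$$

Finally, $8N_{i-1}=4i(i-1)\ge2i^2$ for $i\ge2$. This proves (4). ∎

### A.2 The One-period Comparison

We work with the cells of Section 4.4, which include finite contexts as a special case. Expectations refer to the trajectories of $f$ in a fixed environment, so $f$ may itself depend on that environment. Write

$$\ell_t(h)=-\mathbb E\log h(a_t^*\mid H_t),\qquad \delta_t=\mathbb E\big[r^*(X_t)-r(X_t,a_t)\big].$$

**Lemma A.2.** *If $t>w$ and the environment equals $\gamma$ in periods $t-w,\dots,t$, then*

$$\ell_t(g_w)\le\sum_{i=1}^wk_i\Big(\ell_{t_i}(f)-\frac{\delta_{t_i}}2\Big)+nK\varepsilon+e(\gamma).$$

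*Proof.* We may assume that all $\ell_{t_i}(f)$ are finite. Let $\mu$ be the context distribution. For a cell $C$, define

$$Z(C,a)=\varepsilon+\sum_ik_i(1+R_{t_i})\mathbf 1\{X_{t_i}\in C,\ a_{t_i}=a\},\qquad Z(C)=\sum_aZ(C,a).$$

Let $C_a=\{x\in C:a^*(x)=a\}$ and $b_C=1+\inf_Cr^*\in[1,2]$. Sets of $\mu$-measure zero are omitted below. Since $X_t$ is independent of the earlier records,

$$\ell_t(g_w)=\sum_C\mu(C)\,\mathbb E\log Z(C)-\sum_{C,a}\mu(C_a)\,\mathbb E\log Z(C,a). \tag{5}$$

*The numerator.* Let $p_s(x)$ be the probability that $f$ assigns to $a^*(x)$ after the first $s-1$ records, when the next context is $x$. Fix $C$ and $a$, and set

$$U_i=(1+R_{t_i})\mathbf 1\{X_{t_i}\in C_a,\ a_{t_i}=a\}.$$

Given the records before period $t_i$, its conditional mean is $m_i=\int_{C_a}(1+r^*)\,p_{t_i}\,\mathrm d\mu$. Jensen's inequality gives

$$\log m_i\ge\log\big(b_C\mu(C_a)\big)+\frac1{\mu(C_a)}\int_{C_a}\log p_{t_i}\,\mathrm d\mu .$$

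We also have $Z(C,a)\ge\varepsilon+\sum_ik_iU_i$. Apply Lemma A.1, multiply by $\mu(C_a)$, and sum over $C$ and $a$:

$$\sum_{C,a}\mu(C_a)\,\mathbb E\log Z(C,a)\ge\sum_{C,a}\mu(C_a)\log\big(b_C\mu(C_a)\big)-\sum_ik_i\ell_{t_i}(f). \tag{6}$$

*The denominator.* Let $\delta_s(C)=\mathbb E[(r^*(X_s)-r(X_s,a_s))\mathbf 1\{X_s\in C\}]\ge0$. Then

$$\mathbb EZ(C)=b_C\mu(C)+K\varepsilon+\int_C\big(r^*-\inf_Cr^*\big)\mathrm d\mu-\sum_ik_i\delta_{t_i}(C).$$

Use $\log y\le\log y_0+(y-y_0)/y_0$ with $y_0=b_C\mu(C)$. Since $1\le b_C\le2$,

$$\mu(C)\,\mathbb E\log Z(C)\le\mu(C)\log\big(b_C\mu(C)\big)+K\varepsilon+\int_C\big(r^*-\inf_Cr^*\big)\mathrm d\mu-\frac12\sum_ik_i\delta_{t_i}(C). \tag{7}$$

Insert (6) and (7) into (5). The logarithmic terms combine to

$$\sum_{C,a}\mu(C_a)\log\frac{\mu(C)}{\mu(C_a)}=\mathrm{Ent}\big(a^*(X)\mid c(X)\big),$$

and the lemma follows. ∎

### A.3 Proofs of Theorem 4.1 and Proposition 4.3

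Assume that $L_f(f;\gamma)$ is finite, since otherwise there is nothing to prove. Rewards lie in $[0,1]$ and $1-p\le-\log p$, so

$$\delta_s\le\mathbb P(a_s\ne a_s^*)\le\ell_s(f). \tag{8}$$

In particular, $\ell_s(f)-\delta_s/2\ge0$ for all $s$.

Sum Lemma A.2 over $w<t\le T$. Each period $s$ receives total weight at most $\sum_ik_i=1$ on the right side. The periods $t\le w$ contribute at most $w\log K$ to the loss of $g_w$. When $e(\gamma)=0$, we obtain

$$L_f(g_w;\gamma)\le w\log K+L_f(f;\gamma)-\tfrac12\mathrm{Regret}(f;\gamma)+nK\varepsilon T,$$

which is Theorem 4.1.

For Proposition 4.3, keep the term $e(\gamma_j)$ in Lemma A.2. The lemma applies to all but at most $(S-1)w$ of the periods $t>w$. For the remaining periods, use

$$g_w(a\mid H_t)\ge\frac{\varepsilon}{K\varepsilon+2}\ge\frac1{K+w}. \tag{9}$$

Summing as before gives the additional term. ∎

### A.4 Proof of Theorem 4.2

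Average Theorem 4.1 over the prior. Since $L_{\tilde f}(f)\ge0$, every model $f$ satisfies

$$J_f(f)-J_f(g_w)\ge(1-\kappa)\big(\tfrac12\mathrm{Regret}(f)-\rho_w\big)-\kappa L_{\tilde f}(g_w).$$

Averaging over $f_1,\dots,f_M$ proves the first claim.

Next, apply Lemma A.2 to the trajectories of $\tilde f$. By (1), for $s\ge16$,

$$\ell_s(\tilde f)\le-\log(1-2/\sqrt s)\le4/\sqrt s.$$

The periods $t\ge w+16$ therefore contribute at most $8\sqrt T+nK\varepsilon T$ to $L_{\tilde f}(g_w)$. By (9), the earlier periods contribute at most $w\log K+15\log(K+w)$. The total is $O(\rho_w)$, because $\log(K+w)\le2w\log K$ and, by the inequality of arithmetic and geometric means, $\rho_w\ge\sqrt T$.

Part (a) follows from the definition of stability.

Part (b) is the standard exponential-weights argument for an exp-concave loss (Cesa-Bianchi and Lugosi, 2006, Chapter 3). The geometric mean is concave. Hence the geometric mean of the probabilities that $f_m$ assigns to the labels is at least

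$$(1-\lambda_m)u_m+\lambda_mv_m=\frac{\lambda_mv_m}{\lambda_{m+1}}.$$

On trajectory $m$, the loss of $f_m$ thus exceeds that of $g_w$ by at most $T\log(\lambda_{m+1}/\lambda_m)$. These bounds sum to at most $T\log2$. Given the earlier iterations, the excess loss has mean $J_{f_m}(f_m)-J_{f_m}(g_w)$. Taking expectations completes the proof. ∎

## Appendix B. Proofs for Section 5

### B.1 Proofs of Proposition 5.1 and Theorem 5.2(a)

Fix a model $f$. Cross-entropy is strictly proper, and a window model can be chosen separately for each $t$. The minimizers of $L_f$ over window models are therefore those that almost surely output the conditional law of $a_t^*$ given $H_t^W$. By (3), $\mathtt{Self}_W$ is stable.

Let $f^{(m+1)}$ minimize $L_{f^{(m)}}$. We claim that $(\gamma,H_{m+1})$ has the same law under $f^{(m)}$ and $\mathtt{Self}_W$. This is clear for $m=0$. If it holds for $m$, then $f^{(m+1)}$ agrees with $\mathtt{Self}_W$ in periods $1,\dots,m+1$, almost surely under the law of $\mathtt{Self}_W$. This gives the claim for $m+1$. After $T$ rounds the trajectory laws agree. Taking a constant sequence $f^{(m)}$ proves the assertion about stable models.

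For every $w\le W$, the head $g_w$ has window $W$. Theorem 4.2(a) with $\kappa=0$ gives $\mathrm{Regret}(\mathtt{Self}_W)\le2\rho_w$. Choose

$$w=\min\Big\{W,\ \big\lfloor4\sqrt{nKT/\log K}\big\rfloor\Big\}\ge1 .$$

Then $2w\log K\le8\sqrt{nKT\log K}$, and

$$\frac{32nKT}{w+1}\le\max\Big\{8\sqrt{nKT\log K},\ \frac{32nKT}W\Big\}.$$

Adding the two bounds proves Theorem 5.2(a). ∎

### B.2 Proof of Theorem 5.2(c)

Under $\mathcal P_\eta$, define $Y_t=a_t(2R_t-1)\in\{\pm1\}$. The record of period $t$ is equivalent to $(a_t,Y_t)$, and

$$\mathbb P(Y_t=y\mid\gamma,H_t,a_t)=\frac{e^{\eta\gamma y}}{2\cosh\eta}.$$

Given $\gamma$, we may therefore generate the $Y_t$ in advance as an i.i.d. sequence, independently of the model's randomization.

The Kullback–Leibler divergence between the two laws of $Y_t$ is $2\eta\tanh\eta\le2\eta^2$. Suppose that $a_t$ is a function of independent randomness and a fixed set of at most $m$ of the $Y_s$. Pinsker's inequality gives

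$$\mathbb P(a_t\ne\gamma)\ge\frac{1-\eta\sqrt m}{2}.$$

For $\eta=1/(2\sqrt m)$, this probability is at least $1/4$ and $\tanh\eta\ge0.9\eta$. The regret per period is then at least $1/(9\sqrt m)$.

The model $\mathtt{Alg}_W^*$ plays $a$ with probability proportional to $\exp(a\eta\sum_sY_s)$, where $s$ ranges over the window. Taking $m=W$ proves part (c). ∎

The same argument applies to every model with $m=T$. Under $\mathcal P_\eta$ with $\eta=1/(2\sqrt T)$, together with (8), it gives

$$\mathrm{Regret}(f)\ge\sqrt T/9\quad\text{and}\quad L_f(f)\ge T/4\qquad\text{for every model }f. \tag{10}$$

### B.3 Proof of Theorem 5.2(b)

Throughout this subsection, $\eta=1/(32W)$.

**Fourier norms.** A real function of finitely many signs $\sigma_i$ has a unique expansion $F=\sum_I\widehat F(I)\prod_{i\in I}\sigma_i$. Define

$$\|F\|=\sum_I|\widehat F(I)|,\qquad |F|_i=\sum_{I\ni i}|\widehat F(I)|.$$

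Clearly $|F(\sigma)|\le\|F\|$ for every $\sigma$. Multiplying two monomials takes the symmetric difference of their index sets, so

$$\|FG\|\le\|F\|\|G\|,\qquad |FG|_i\le|F|_i\|G\|+\|F\|\,|G|_i. \tag{11}$$

In particular, $|F^k|_i\le k\|F\|^{k-1}|F|_i$.

The absolute values of the Taylor coefficients of $\tanh$ and $\log\cosh$ are the coefficients of $\tan$ and $-\log\cos$, respectively. Since $\tan(1/4)\le1/2$ and $\sec^2(1/4)\le2$, summing these series shows that every $F$ with $\|F\|\le1/4$ satisfies

$$\|\tanh F\|\le\tfrac12,\qquad|\tanh F|_i\le2|F|_i,\qquad|\log\cosh F|_i\le\tfrac12|F|_i. \tag{12}$$

We write $F_{\rm o}$ and $F_{\rm e}$ for the odd and even parts of $F$ under the simultaneous change of all signs. They collect the monomials of odd and even degree.

The window at time $t$ consists of at most $2W$ signs $a_s,Y_s$. Call a function $\Psi$ of these signs *flat* if it is odd and $|\Psi|_i\le2\eta$ for every $i$. An odd function has no constant term, so a flat function satisfies

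$$\|\Psi\|\le\sum_i|\Psi|_i\le4W\eta=\tfrac18. \tag{13}$$

**Lemma B.1.** *Suppose that in every period $s<t$, action $a$ is chosen with probability $e^{a\Psi_s}/(2\cosh\Psi_s)$, where $\Psi_s$ is a flat function of the window. Then there is a flat function $\Lambda_t$ such that*

$$\mathbb P(\gamma=a\mid H_t^W)=\frac{e^{a\Lambda_t}}{2\cosh\Lambda_t}.$$

*Proof.* We follow the joint law of a changing set of *retained* signs, which is initially empty. In period $s$ we append $a_s$ and then $Y_s$. If $s>W$, we then sum out $a_{s-W}$ and $Y_{s-W}$, one at a time. At the start of each period, the retained signs are exactly the window.

Let $F(\sigma)$ be the log-probability of the retained signs given $\gamma=1$. It is finite because all configurations have positive probability. Since each $\Psi_s$ is odd, the log-probability given $\gamma=-1$ is $F(-\sigma)$. The posterior therefore has the stated form with $\Lambda=F_{\rm o}$.

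For each retained sign $i$, define

$$Q_i=\frac{|\Lambda|_i}{\eta}+8|F|_i .$$

We show that $Q_i\le2$ after every operation, which implies the lemma.

*Step 1: appending $a_s$.* This adds $a_s\Psi_s-\log(2\cosh\Psi_s)$ to $F$. The added function is even, so $\Lambda$ is unchanged. By (13), the new sign has $Q=8\|\Psi_s\|\le1$. For an older sign $i$, (12) shows that $|F|_i$ increases by at most $\frac32|\Psi_s|_i\le3\eta$. Hence $Q_i$ increases by at most $24\eta$.

*Step 2: appending $Y_s$.* This adds $\eta Y_s$ and a constant to $F$. The new sign has $Q=1+8\eta$, and all other $Q_i$ are unchanged.

*Step 3: summing out a sign $j$ with $Q_j\le2$.* We show that no remaining $Q_i$ increases. Write $F=G+\sigma_jD$, where $G$ and $D$ do not depend on $\sigma_j$. Then $\Lambda=G_{\rm o}+\sigma_jD_{\rm e}$, and $Q_j\le2$ gives

$$\|D\|=|F|_j\le\tfrac14,\qquad\|D_{\rm e}\|=|\Lambda|_j\le2\eta.$$

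For $i\ne j$, we have the identities

$$|F|_i=|G|_i+|D|_i,\qquad|\Lambda|_i=|G_{\rm o}|_i+|D_{\rm e}|_i .$$

The new log-probability is $F'=G+\log(2\cosh D)$. By (12),

$$|F'|_i\le|G|_i+\tfrac12|D|_i=|F|_i-\tfrac12|D|_i. \tag{14}$$

Since $\cosh$ is even, the odd part of $F'$ is

$$\Lambda'=G_{\rm o}+\tfrac12\big[\log\cosh(D_{\rm o}+D_{\rm e})-\log\cosh(D_{\rm o}-D_{\rm e})\big]=G_{\rm o}+D_{\rm e}\Phi,$$

where

$$\Phi=\frac12\int_{-1}^1\tanh(D_{\rm o}+zD_{\rm e})\,\mathrm dz .$$

For $|z|\le1$, each Fourier coefficient of $D_{\rm o}+zD_{\rm e}$ is at most the corresponding coefficient of $D$ in absolute value. Thus (12) gives $\|\Phi\|\le1/2$ and $|\Phi|_i\le2|D|_i$. By (11),

$$|\Lambda'|_i\le|G_{\rm o}|_i+\tfrac12|D_{\rm e}|_i+2\eta\cdot2|D|_i\le|\Lambda|_i+4\eta|D|_i. \tag{15}$$

Combining (14) and (15) gives $Q_i'\le Q_i+4|D|_i-4|D|_i=Q_i$.

*Step 4: induction.* Each sign starts with $Q_i\le1+8\eta$ and undergoes Step 1 as an older sign at most $W$ times. By induction over the operations, every retained sign satisfies

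$$Q_i\le1+8\eta+24W\eta\le1+32W\eta=2 .$$

In particular, the hypothesis of Step 3 holds each time it is used. ∎

Under $\mathtt{Self}_W$ we have $\Psi_t=\Lambda_t$, starting from $\Lambda_1=0$. Lemma B.1 and induction on $t$ show that every $\Lambda_t$ is flat. By (13), each action has probability at least $(1-\tanh\frac18)/2\ge7/16$ after every history. Since $\tanh\eta\ge0.99\eta$,

$$\mathrm{Regret}(\mathtt{Self}_W;\gamma)\ge\frac7{16}\cdot\frac{0.99}{32W}\,T\ge\frac T{75W}.$$

This proves Theorem 5.2(b). ∎

### B.4 Proof of Corollary 5.3

The upper bound is Theorem 5.2(a). For the lower bound, Theorem 5.2(b) and (10) give

$$\sup_{\mathcal P}\mathrm{Regret}(\mathtt{Self}_W)\ge\max\Big\{\frac{\sqrt T}9,\ \frac T{75W}\Big\}.$$

These instances extend to any $K$ and $n$: put all context probability on one point, and give the extra actions reward zero. The extra actions are never labels, so $\mathtt{Self}_W$ never plays them.

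Neither the model $\mathtt{Self}_W$ nor the prior in Theorem 5.2(b) depends on $T$. Conditioning on $\tau$ therefore shows that the worst-case expected regret is at least $\mathbb E\tau/(75W)$ and at most $O(\mathbb E\sqrt\tau+\mathbb E\tau/W)$. This proves the last assertion. ∎
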